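# Distributional critical masses by comparison with the standard best response dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zusai (2018a) bases equilibrium selection in heterogeneous binary games on a sufficient condition for a distributional critical mass: a level of participation from which the aggregate moves in one direction, whoever the participants are. We prove this theorem by integrating one inequality that compares the dynamic, type by type, with a standard best response dynamic. The proof covers monotone exact optimization dynamics with bounded switching rates and a Lipschitz distribution function of types, as in the original. It does not identify a worst strategy composition, and it treats the three alternative hypotheses together. We also give short proofs of the accompanying results on fluctuation (for tempered dynamics with an interior indifferent type), stationarity (for finitely many actions, under regularity conditions) and escape (for monotone binary dynamics with positive externality).

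*Keywords:* heterogeneous population, distributional stability, critical mass, best response dynamics

*JEL classification:* C73, C62.

## 1 Introduction

In this paper, we simplify the proof of the critical mass theorem of Zusai (2018a, Theorem 3), the result behind that paper's test of distributional stability and its equilibrium selection. Ely and Sandholm (2005) show that under the standard best response dynamic (BRD), the aggregate strategy of a heterogeneous population has a law of motion of its own. When agents with more to gain switch faster, as in the tempered BRD of Zusai (2018b), the motion depends also on which types take which action. The theorem concerns binary games with bounded, monotone switching rates. It finds aggregate strategies at which the *sign* of the motion is still the same for all compositions.

The original proof, the only one we know, goes through an optimization over compositions. It computes the net flow at the perfectly sorted composition and finds it negative. It then shows that no other composition with the same aggregate has a larger net flow, by estimating and regrouping the three integrals that make up the difference. Two degenerate cases are discussed separately.

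That proof is not long, but the optimization can be dropped. Let $x(\theta)$ be the participation rate of type $\theta$, and let the cut-off $c$ have as many agents below it as there are participants. The hypotheses give a constant $k>0$ such that
$$\dot x(\theta)\le k\big(\mathbf 1\{\theta\le c\}-x(\theta)\big),$$
strictly for a positive mass of types. The right side has mean zero, so participation falls. This is the whole argument.

Subtracting a multiple of a constraint to obtain a pointwise inequality is a classical device. It underlies the lemma of Neyman and Pearson (1933) and the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). The use of the cut-off type's switching rate as the benchmark $k$ is Zusai's. Our contribution is to apply the device to the dynamic itself, rather than to the difference between two compositions. All the theorems below are due to Zusai (2018a), up to the changes in hypotheses that we point out, and no result of that paper is used in our proofs.

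Section 2 describes the model. Section 3 states the main theorem and draws its consequence for distributional stability. Section 4 turns to the accompanying theorems on instability, and Section 5 concludes. Proofs are in the Appendix; that of the main theorem, in Section A.1, needs only the definitions.

## 2 Model

### 2.1 Binary games with heterogeneous payoffs

A unit mass of agents choose between $I$ (participate) and $O$ (stay out). When a mass $m$ participates, $I$ pays $F(m)$, where $F:[0,1]\to\mathbb R$ is Lipschitz. Action $O$ pays the agent's **type** $\theta\in\mathbb R$. Types have an atomless distribution $\mathbb P$, with c.d.f. $P$, support $\Theta$ and expectation $\mathbb E$. There is **positive externality** if $F$ is nondecreasing.

A **Bayesian strategy** is a measurable function $x:\Theta\to[0,1]$, and $\bar x:=\mathbb Ex$ is its **aggregate strategy**. We call $m$ an **aggregate equilibrium** if $P(F(m))=m$. We call $x$ a **Bayesian equilibrium** if $x=\mathbf 1\{\theta<F(\bar x)\}$ almost everywhere.

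### 2.2 Evolutionary dynamics

An **exact optimization dynamic** is specified by Lipschitz functions $Q_{OI},Q_{IO}:\mathbb R^2\to\mathbb R_+$ of the payoff vector $(\pi_I,\pi_O)$. It reads $\dot x(\theta)=v[x](\theta):=w(\bar x,x(\theta),\theta)$, where
$$w(m,z,\theta):=\begin{cases}(1-z)\,Q_{OI}(F(m),\theta)&\text{if }\theta<F(m),\\ -z\,Q_{IO}(F(m),\theta)&\text{if }\theta>F(m).\end{cases}\tag{1}$$
The indifferent type has mass zero, and we set $w=0$ there.

The dynamic is **monotone** if $Q_{ij}$ is nondecreasing in the gain $\pi_j-\pi_i$ and positive when this gain is positive. The **standard BRD** has $Q_{ij}\equiv1$. A **tempered BRD** has $Q_{ij}=Q(\pi_j-\pi_i)$, where $Q:\mathbb R\to[0,1]$ is Lipschitz, nondecreasing, and positive exactly on $(0,\infty)$.

### 2.3 Regularity

**Assumption 1.** *For some $\bar Q>0$, $Q_{ij}(F(m),\theta)\le\bar Q$ for all $i\ne j$, $m\in[0,1]$ and $\theta\in\Theta$.*

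**Assumption 2.** *The c.d.f. $P$ is Lipschitz.*

These give a constant $L$ such that, for every Bayesian strategy $x$,
$$\mathbb E\,\big|w(m,x(\theta),\theta)-w(m',x(\theta),\theta)\big|\le L|m-m'|.\tag{2}$$
Indeed, the types between $F(m)$ and $F(m')$ have mass $O(|m-m'|)$, and $|w|\le\bar Q$. Every other type stays in one branch of (1), which is Lipschitz in $m$ uniformly in $z$ and $\theta$.

Since $w$ is also $\bar Q$-Lipschitz in $z$, the map $v$ is Lipschitz in $L^1(\mathbb P)$. A solution is a path of Bayesian strategies with $x_t(\theta)=x_0(\theta)+\int_0^tv[x_s](\theta)\,ds$ for almost every $\theta$; see Zusai (2019) for existence. It is unique by Gronwall's inequality, and $\bar x_t$ has the continuous derivative $\mathbb Ev[x_t]$.

## 3 Distributional stability and critical masses

### 3.1 Finding a distributional critical mass

**Definition 1** (Distributional critical mass; Zusai, 2018a). An aggregate strategy $m$ is a **distributional critical mass** to decrease (resp., increase) $\bar x$ if $\mathbb Ev[x]<0$ (resp., $>0$) for every Bayesian strategy $x$ with $\bar x=m$.

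A **cut-off type** for $m$ is any $c\in[-\infty,+\infty]$ with $P(c)=m$.

**Theorem 1** (Critical mass theorem; Zusai, 2018a, Theorem 3). *Take a monotone exact optimization dynamic in a binary game, under Assumptions 1 and 2. Let $m\in[0,1]$ have cut-off type $c$, and put $f:=F(m)$.*

*i) Suppose that a) $P(f)<m$, and b) $m=1$, or $P(f)=0$, or*
$$Q_{IO}(f,c)\ge\sup_{\theta\in\Theta,\ \theta<f}Q_{OI}(f,\theta).\tag{3}$$
*Then $m$ is a distributional critical mass to decrease $\bar x$.*

*ii) Suppose that a) $P(f)>m$, and b) $m=0$, or $P(f)=1$, or*
$$Q_{OI}(f,c)\ge\sup_{\theta\in\Theta,\ \theta>f}Q_{IO}(f,\theta).\tag{4}$$
*Then $m$ is a distributional critical mass to increase $\bar x$.*

Zusai writes $c=P^{-1}(m)$ and states a) as $c>f$ in part i) and $c<f$ in part ii). Our form is the same condition written without an inverse. (If $P$ is flat at level $m$, the inverse must be chosen to exclude $P(f)=m$, since the sorted composition is then at rest.) The original statement also assumes positive externality, which is not needed.

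Part i) is proved by the inequality
$$v[x](\theta)\le k\big(\mathbf 1\{\theta\le c\}-x(\theta)\big).\tag{5}$$
The right side is a standard BRD, run at speed $k$, in which participation is subsidized to pay $c$ instead of $f$. Its aggregate is at rest at $m$. In the true dynamic, the types below $f$ enter no faster than in this benchmark, and the types above $c$ leave no slower. The types in between are drawn out, whereas the benchmark draws them in.

The next example shows that the comparison does not rely on the sorted composition being the worst one.

*Example 1* (Sorting need not maximize the flow). Let types be uniform on $[0,1]$, with $m=c=1/2$, $f=1/4$ and $Q_{OI}\equiv1$. Departing from monotonicity, let $Q_{IO}(f,\theta)$ exceed $1$ on $(1/4,1/2)$ and equal $1$ on $[1/2,1]$. The sorted composition $\mathbf 1\{\theta\le1/2\}$ has net flow below $-1/4$. If the participants are instead $[0,1/4]\cup[3/4,1]$, the net flow is exactly $-1/4$. So the intermediate claim of the original proof fails here. Yet (5) holds with $k=1$, strictly on $(f,c)$, and shows that $m$ is a critical mass. ∎

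### 3.2 From critical masses to stability

An aggregate equilibrium $\bar x^*$ is **distributionally stable** if $\bar x_t\to\bar x^*$ from every $x_0$ whose aggregate is close enough to $\bar x^*$.

Under Assumptions 1 and 2, a critical mass $m$ to decrease $\bar x$ is a **barrier**: if $\bar x_s\le m$, then $\bar x_t<m$ for all $t>s$. This is because the aggregate is below $m$ just after $s$, and its derivative at a first return to $m$ could not be negative. The symmetric statement holds for a critical mass to increase $\bar x$.

**Corollary 1** (Basin of attraction; cf. Zusai, 2018a, Observation 1). *Take a monotone exact optimization dynamic in a binary game with positive externality, under Assumptions 1 and 2. Let $\ell<h$, where $\ell$ is $0$ or a critical mass to increase $\bar x$, and $h$ is $1$ or a critical mass to decrease $\bar x$. If $[\ell,h]$ contains exactly one aggregate equilibrium $\bar x^*$, then $\bar x_t\to\bar x^*$ whenever $\bar x_0\in[\ell,h]$, and $\bar x^*$ is distributionally stable.*

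Zusai obtains convergence, without positive externality, from a stability theorem for heterogeneous potential games. With positive externality it is enough to take upper and lower limits, as Milgrom and Roberts (1990) do for adaptive play in supermodular games.

## 4 Distributional instability

### 4.1 Fluctuation near an aggregate equilibrium

**Theorem 2** (Fluctuation; cf. Zusai, 2018a, Theorem 4). *Take a tempered BRD in a binary game. Let $x^*$ satisfy $\mathbb Ev[x^*]\ge0$, and let $\bar x^*$ be an aggregate equilibrium with $F(\bar x^*)$ in the interior of $\Theta$. For every $\varepsilon>0$ there is a Bayesian strategy $x^\dagger$ with*
$$\mathbb E|x^\dagger-x^*|<\varepsilon,\qquad\bar x^\dagger>\bar x^*,\qquad\mathbb Ev[x^\dagger]>0.$$

The $L^1$ distance bounds the Prokhorov distance used in the original, which treats two cases by separate Taylor expansions. One case is a Bayesian equilibrium with an interior indifferent type. The other is a composition at an aggregate equilibrium that is not a Bayesian equilibrium but is balanced in the sense of Theorem 3 below. Both have $\mathbb Ev[x^*]=0$.

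In the latter case $0<\bar x^*<1$, so $F(\bar x^*)$ is interior provided that $\Theta$ is an interval. This is how we read the original assumption of a positive density. Some such reading is needed: if $F(\bar x^*)$ lies in a gap so wide that all types switch at the same saturated rate, nearby aggregates move toward $\bar x^*$.

### 4.2 Stationarity

In this subsection only, we allow any finite action set $\mathcal A$ and any type space, with payoff vectors $F[\bar x](\theta)$. An agent who plays $i$ and has a unique best response $j\ne i$ moves to $j$ at rate $Q_{ij}(F[\bar x](\theta))$. Nobody moves to a suboptimal action.

Fix an aggregate equilibrium $\bar x^*$ and an initial Bayesian strategy $x_0=(x_{a,0})_{a\in\mathcal A}$. We use three regularity properties, which Assumptions 1 and 2 supply in the original and which Section 2 gives for binary games:

**(R)** Rates are at most $\bar Q$; almost every type has a unique best response $\beta(\theta)$ to $\bar x^*$; and the solution from $x_0$ is unique.

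Equilibrium then means $\bar x^*_a=\mathbb P(\beta=a)$ for all $a$. For $i\ne\beta(\theta)$, put $q_i(\theta):=Q_{i\beta(\theta)}(F[\bar x^*](\theta))$. The **switching rate distributions** of the agents waiting to enter and to leave action $a$ are the following measures on $[0,\bar Q]$:
$$\mu_a^{\rm in}(B):=\sum_{i\ne a}\mathbb E\big[x_{i,0}\mathbf 1\{\beta=a,\ q_i\in B\}\big],\qquad\mu_a^{\rm out}(B):=\mathbb E\big[x_{a,0}\mathbf 1\{\beta\ne a,\ q_a\in B\}\big].$$
Write $\nu_a:=\mu_a^{\rm out}-\mu_a^{\rm in}$.

Following Zusai, let $y_t$ be the **frozen path**: the solution from $x_0$ when payoffs are held at their values at $\bar x^*$. Each suboptimal share decays as $y_{i,t}=x_{i,0}e^{-q_it}$, and the best response holds the remainder. Taking expectations gives
$$\bar y_{a,t}=\bar x^*_a+\int e^{-qt}\,\nu_a(dq).\tag{6}$$

**Theorem 3** (Stationarity; Zusai, 2018a, Theorem 6). *Assume (R) and let $T>0$. Then $\bar x_t=\bar x^*$ on $[0,T]$ if and only if $x_0$ is balanced, that is, $\mu_a^{\rm in}=\mu_a^{\rm out}$ for every $a\in\mathcal A$.*

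Reading (6) as a transform that determines $\nu_a$ is Zusai's idea. Our proof works at the single date $0$, and does not require the rates to have densities.

### 4.3 Escape from an aggregate equilibrium

We return to binary games and drop the subscript $a=I$. Put
$$H(s):=\int_0^s\nu([0,q])\,dq=\int(s-q)_+\,\nu(dq),\qquad s\ge0.$$
We say that $\mu^{\rm out}$ **second-order dominates** $\mu^{\rm in}$ if $H\le0$ and $H\not\equiv0$. The reverse dominance means $H\ge0$ and $H\not\equiv0$.

**Theorem 4** (Escape; Zusai, 2018a, Theorems 7 and 8). *Take a monotone exact optimization dynamic in a binary game with positive externality, under Assumptions 1 and 2. Let $\bar x_0=\bar x^*$ be an aggregate equilibrium.*

*i) If $\bar y_t\le\bar x^*$ on $[0,T]$, then $\bar x_t\le\bar y_t$ on $[0,T]$. The same holds with both inequalities reversed.*

*ii) If $\mu^{\rm out}$ second-order dominates $\mu^{\rm in}$, then $\bar x_t<\bar x^*$ for all $t>0$. Under the reverse dominance, $\bar x_t>\bar x^*$ for all $t>0$.*

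*iii) Let $m$ be a critical mass to decrease $\bar x$. If $\bar y_t\le\bar x^*$ on $[0,T]$ and $\bar y_T<m$, then $\bar x_t<m$ for all $t\ge T$.*

In two places we follow the original proofs rather than the printed formulas. Dominance has its usual direction, although footnote 11 there prints the opposite one. Also, the bound in Theorem 8 there is the frozen aggregate $\bar y_t$, as its text and footnote 16 specify, although its display (8) differs from (6).

## 5 Concluding remarks

For the monotone binary dynamics of Theorem 1, the sign of the aggregate flow can be found without knowing which composition is worst. It suffices to bound each type's motion by a dynamic whose aggregate does not depend on the composition. The selection test of Zusai (2018a, Section 5) is the special case of a tempered BRD in which the cut-off type already switches at the maximal rate. Condition (3) or (4) is then automatic, and the benchmark is the standard BRD run at that rate.

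## A Proofs

### A.1 Proof of Theorem 1

i) If $m<1$, put $k:=Q_{IO}(f,c)$, which is positive because $c>f$. If $m=1$, take $c=+\infty$ and $k:=\bar Q$. By b), $Q_{OI}(f,\theta)\le k$ for almost all $\theta<f$. By monotonicity, $Q_{IO}(f,\theta)$ is positive for $\theta>f$ and at least $k$ for $\theta>c$. So if $\bar x=m$, then almost everywhere
$$v[x]=\begin{cases}(1-x)\,Q_{OI}\ \le\ k(1-x)&\text{for }\theta<f,\\ -x\,Q_{IO}\ <\ k(1-x)&\text{for }f<\theta<c,\\ -x\,Q_{IO}\ \le\ -kx&\text{for }\theta>c.\end{cases}$$
The middle inequality is strict because $x$ and $1-x$ cannot both vanish, and its range has mass $m-P(f)>0$. Hence
$$\mathbb Ev[x]<k\big(P(c)-\bar x\big)=0.$$

ii) Exchange the two actions, replacing $x$, $\theta$ and $F(\cdot)$ by $1-x$, $-\theta$ and $-F(1-\cdot)$. The hypotheses become those of i), and $v$ changes sign. □

### A.2 Proof of Corollary 1

Let $g(m):=P(F(m))-m$. If $g(m)\ge0$, a mass $m$ of participants can be placed on types below $F(m)$, and then nobody leaves. Thus $g<0$ at a critical mass to decrease $\bar x$, and symmetrically $g>0$ at one to increase it. It follows that $g(\ell)\ge0\ge g(h)$ and that $[\ell,h]$ is a neighborhood of $\bar x^*$ in $[0,1]$.

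Let $\bar x_0\in[\ell,h]$. By the barrier property, $u:=\limsup_t\bar x_t$ lies in $[\ell,h]$. Given $\theta>F(u)$, choose $\varphi\in(F(u),\theta)$. Eventually $F(\bar x_t)<\varphi$, so $\dot x_t(\theta)\le-Q_{IO}(\varphi,\theta)x_t(\theta)$ and $x_t(\theta)\to0$. Dominated convergence gives $u\le P(F(u))$. Therefore $g$ has a zero in $[u,h]$, which forces $u\le\bar x^*$. Symmetrically, $\liminf_t\bar x_t\ge\bar x^*$. □

### A.3 Proof of Theorem 2

Put $f:=F(\bar x^*)$ and $b:=\mathbf 1\{\theta<f\}$. The net flow
$$V(x):=\mathbb Ev[x]=\mathbb E\big[(1-x)\,Q(F(\bar x)-\theta)-x\,Q(\theta-F(\bar x))\big]$$
is continuous in $L^1$. On strategies with aggregate $\bar x^*$ it is affine, being equal to $\mathbb E[Q(|\theta-f|)(b-x)]$.

Since $f$ is interior, $B:=(-\infty,f-\delta)$ has positive mass for some $\delta>0$. Choose $\eta>0$ with $Q(\eta)<Q(\delta)$; then $C:=(f,f+\eta)$ also has positive mass. The Bayesian strategy $z:=b-\mathbb P(C)\mathbf 1_B+\mathbb P(B)\mathbf 1_C$ has aggregate $\bar x^*$, and
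$$V(z)\ge\mathbb P(B)\,\mathbb P(C)\,\big(Q(\delta)-Q(\eta)\big)>0.$$
So $x':=(1-\lambda)x^*+\lambda z$ has aggregate $\bar x^*$ and $V(x')>0$ for every $\lambda\in(0,1)$. By continuity, $x^\dagger:=(1-\gamma)x'+\gamma$ has $V(x^\dagger)>0$ for small $\gamma>0$. Its aggregate exceeds $\bar x^*$ because $\bar x^*=P(f)<1$. Finally, $\mathbb E|x^\dagger-x^*|\le\lambda+\gamma$, which can be made smaller than $\varepsilon$. □

### A.4 Proof of Theorem 3

If every $\nu_a$ vanishes, (6) gives $\bar y_t\equiv\bar x^*$. Then $y$ solves the true dynamic, and $x=y$ by uniqueness.

Conversely, if $\bar x_t=\bar x^*$ on $[0,T]$, then $x$ solves the frozen equation there, so $x=y$ on $[0,T]$. By (6), $\int e^{-qt}\nu_a(dq)=0$ on $[0,T]$. Differentiating $n$ times at $t=0$ gives $\int q^n\nu_a(dq)=0$ for every $n\ge0$. Polynomials are uniformly dense in $C[0,\bar Q]$, so $\nu_a=0$. □

### A.5 Proof of Theorem 4

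i) We adapt the comparison argument for cooperative systems (see Smith, 1995). Put $D(t):=\mathbb E(x_t-y_t)_+$ and $m_t:=\max\{\bar x_t,\bar x^*\}$. On $[0,T]$ we have $\bar x_t\le\bar y_t+D(t)\le\bar x^*+D(t)$, so $0\le m_t-\bar x^*\le D(t)$.

The function $w(m,z,\theta)$ is nonincreasing in $z$. It is nondecreasing in $m$, by monotonicity and positive externality. Hence, wherever $x_t>y_t$,
$$\dot x_t-\dot y_t=w(\bar x_t,x_t,\theta)-w(\bar x^*,y_t,\theta)\le w(m_t,y_t,\theta)-w(\bar x^*,y_t,\theta).$$
The last expression is nonnegative everywhere, so it bounds the derivative of $(x_t-y_t)_+$ at almost every $t$. Integrating over time and types and using (2), we get $D(t)\le L\int_0^tD(s)\,ds$. By Gronwall's inequality, $D=0$ on $[0,T]$. Exchanging the actions gives the reversed statement.

ii) For $t>0$ and $q\ge0$ we have $e^{-qt}=t^2\int_0^\infty(s-q)_+e^{-st}ds$. By (6) and Fubini's theorem,
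$$\bar y_t-\bar x^*=t^2\int_0^\infty H(s)e^{-st}\,ds.$$
As $H$ is continuous, this is negative for all $t>0$ under the first dominance, and positive under the reverse one. Now apply i).

iii) By i), $\bar x_T\le\bar y_T<m$. The barrier property keeps the aggregate below $m$ from then on. □
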